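\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\title{Optimal Online PAC-Bayes Bounds for Drifting Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online PAC-Bayes bounds control the generalisation gap of a sequence of $m$ posteriors through the sum $A$ of their KL divergences to priors learned from the past. The known rate is $\sqrt{mA}$, which is vacuous once $A$ reaches $m$. We show that it can be improved polynomially by also measuring the total variation path length $V\in[1,m]$ of the posteriors. For bounded losses, dependent data and posteriors that may depend on the whole sample, the gap is at most of order
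\[
\min\Big\{m,\ \sqrt{mA},\ (mAV^2)^{1/4}+\sqrt{AV\log\big(e+m^2/(AV)\big)}\Big\}+\sqrt{m\log(e/\delta)}
\]
with probability $1-\delta$. We prove a matching lower bound for all $m$, $A$ and $V$. In particular, a sublinear gap can be guaranteed if and only if $AV=o(m^2)$. The logarithmic factor is the price of learning the priors: without it, the same formula is the optimal rate for a fixed prior. When $m\ll A\ll m^2/V$ we also determine the leading constant.
\end{abstract}

\section{Introduction}

Classical PAC-Bayes theory \citep{mcallester} certifies one posterior against one data-free prior, and it extends to martingales \citep{seldin}. On a data stream whose distribution changes, it is more natural to let both evolve. \citet{hg22} introduced online PAC-Bayes learning for this purpose. Their main result (their Thm.~2.3) takes a loss bounded by $K$, priors $P_i$ depending on the past, posteriors $Q_i$ depending on the whole sample, and $\lambda>0$. It states that, with probability $1-\delta$,
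\begin{equation}\label{eq:hg}
\sum_{i=1}^m \E_{h\sim Q_i}\big[\E[\ell(h,z_i)\mid\cF_{i-1}]-\ell(h,z_i)\big]
\le \frac{A}{\lambda}+\frac{\lambda mK^2}{2}+\frac{\log(1/\delta)}{\lambda},
\qquad A=\sum_{i=1}^m\KL(Q_i\|P_i).
\end{equation}
This bound has since been made uniform over horizons and posteriors and extended to heavy tails \citep{hg23}. It has also been transposed to Wasserstein distances \citep{viallard}. A general account of time-uniform PAC-Bayes bounds is given by \citet{chugg}.

These online bounds charge each round as if its posterior could overfit independently of the others. In \eqref{eq:hg} this leads to the rate $K\sqrt{mA}$. One nat of divergence per round therefore makes the bound vacuous, even if the posteriors hardly move.

\textbf{Our contributions.} We determine how much is gained when the movement of the posteriors is taken into account. Our main result (Thm.~\ref{th:main}) is a bound in terms of $A$ and the path length $V$, both of which are observable. It holds in the setting of \eqref{eq:hg}, simultaneously for all posterior sequences, and has no parameter to tune. Its order is never worse than that of \eqref{eq:hg} with the best $\lambda$, and it can be smaller by a power of $m$. It is optimal up to a universal constant for every value of $m$, $A$ and $V$, both for learned and for fixed priors (Thm.~\ref{th:lower}). A version with explicit constants (Thm.~\ref{th:explicit}) is asymptotically exact in a regime where \eqref{eq:hg} is vacuous (Thm.~\ref{th:sharp}).

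\textbf{Outline.} Sec.~\ref{sec:main} states the bounds and compares them with earlier work. Sec.~\ref{sec:opt} treats optimality, and Sec.~\ref{sec:proc} derives a procedure with a regret guarantee. Appendix~\ref{app:back} lists the standard facts we use, and Appendix~\ref{app:proofs} contains the proofs.

\section{An online PAC-Bayesian bound for drifting posteriors}\label{sec:main}

\textbf{Framework.} The data $(z_i)_{i\ge1}$ take values in a standard Borel space $\mathcal Z$ and are adapted to a filtration $(\cF_i)_{i\ge0}$. Their law is arbitrary. The predictor space is a measurable space $(\cH,\Sigma_\cH)$, and the loss $\ell:\cH\times\mathcal Z\to[0,K]$ is measurable. Using a regular conditional law of $z_i$, we set
\[
X_i(h)=\E[\ell(h,z_i)\mid\cF_{i-1}]-\ell(h,z_i).
\]
We write $Q[x]=\E_{h\sim Q}[x(h)]$ and $\TV(Q,Q')=\sup_B|Q(B)-Q'(B)|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

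\begin{definition}
A sequence of priors $(P_i)$ is an \emph{online predictive sequence} if, for some fixed $\sigma$-finite measure $\nu$, each $P_i$ has an $\cF_{i-1}\otimes\Sigma_\cH$-measurable density $p_i$ with respect to $\nu$. We speak of a \emph{fixed prior} if all the $P_i$ equal one data-free distribution.
\end{definition}

The priors of \citet{hg22} are dominated by a data-free $P_1$, which corresponds to $\nu=P_1$. For a posterior sequence $Q=(Q_1,\dots,Q_m)$, the \emph{gap}, the \emph{cumulative divergence} and the \emph{path length} are
\[
G(Q)=\sum_{i=1}^mQ_i[X_i],\qquad A(Q)=\sum_{i=1}^m\KL(Q_i\|P_i),\qquad V(Q)=1+\sum_{i=2}^m\TV(Q_i,Q_{i-1}).
\]
Note that $1\le V(Q)\le m$. Our rate is
\begin{equation}\label{eq:rate}
\Gamma(m,A,V)=\min\Big\{m,\ \sqrt{mA},\ (mAV^2)^{1/4}+\sqrt{AVL}\Big\},\qquad L=\log\Big(e+\frac{m^2}{AV}\Big),
\end{equation}
extended by continuity to $A\in\{0,\infty\}$. We denote by $\Gamma_0$ the same expression with $L$ replaced by $1$. Both are nondecreasing in $A$ and $V$.

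\begin{theorem}\label{th:main}
There is a universal constant $C$ with the following property. Fix any data distribution, any online predictive sequence, $m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every posterior sequence $Q$ satisfies
\[
\sum_{i=1}^m\E_{h\sim Q_i}\big[\E[\ell(h,z_i)\mid\cF_{i-1}]\big]
\le\sum_{i=1}^m\E_{h\sim Q_i}[\ell(h,z_i)]
+CK\Big(\Gamma\big(m,A(Q),V(Q)\big)+\sqrt{m\log(e/\delta)}\Big).
\]
For a fixed prior, $\Gamma$ can be replaced by $\Gamma_0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It relies on the following linear bound, proved in Appendix~\ref{app:explicit}, which has the shape of \eqref{eq:hg}.

\begin{theorem}\label{th:explicit}
Let $K=1$, let $(P_i)$ be an online predictive sequence, and let $\lambda,\sigma>0$ and $\delta\in(0,1)$. Choose $(\gamma,c)$ in one of three ways.
\begin{enumerate}
\item[(i)] For $b>0$ and $r=1+\frac{3\lambda}{8}$, take $\gamma=b+r\log(16r)$ and $c=36\lambda/b^2$.
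\item[(ii)] For $\beta>0$ and $r=1+\frac{\lambda}{8(1-e^{-\beta})}$, take $\gamma=r\log_+(16r/\beta)$ and $c=(1+2\beta)/\lambda$.
\item[(iii)] For a fixed prior and $b\ge4\lambda$, take $\gamma=b$ and $c=18\lambda/b^2$.
\end{enumerate}
Then, with probability at least $1-\delta$, for all $m\ge1$ and all posterior sequences $Q$,
\[
G(Q)\le\frac{A(Q)}{\lambda}+\gamma V(Q)+cm+\frac{\sigma m}{8}+\frac{\log(1/\delta)}{\sigma}.
\]
\end{theorem}

\textbf{Analysis of the bound.} The term $(mAV^2)^{1/4}$ is the geometric mean of $V$ and the earlier rate $\sqrt{mA}$. It accounts for posteriors that make many small moves near the priors. The term $\sqrt{AVL}$ accounts for about $V$ large moves. The movement of the priors is unrestricted and does not enter the bound, and neither does the size of $\cH$. Here are the resulting orders for $K=1$ and fixed $\delta$.

\begin{center}
\begin{tabular}{llll}
\toprule
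$A$ & $V$ & Eq.~\eqref{eq:hg}, best $\lambda$ & Thm.~\ref{th:main}\\
\midrule
$m^{1/2}$ & $m^{1/4}$ & $m^{3/4}$ & $m^{1/2}$\\
$m^{2/3}$ & $m^{1/2}$ & $m^{5/6}$ & $m^{2/3}$\\
$m$ & $m^{1/2}$ & vacuous & $m^{3/4}\sqrt{\log m}$\\
$m^{3/2}$ & $m^{1/4}$ & vacuous & $m^{7/8}\sqrt{\log m}$\\
\bottomrule
\end{tabular}
\end{center}

There is no gain when $V\ge\sqrt{mA}$. One-step updates, where $P_i=Q_{i-1}$, can have a path length of this order. The improvement is most relevant to posteriors that use several observations beyond those available to their prior, as in smoothing or segmentation in hindsight.

\textbf{Influence of $\lambda$.} In \eqref{eq:hg}, the residual term $\lambda m/2$ forces $\lambda$ to be small, so each nat is expensive. In option (i) this term becomes $36\lambda m/b^2$, at a cost of about $b+\lambda\log(e+\lambda)$ per unit of path length. One may then take $\lambda$ much larger than $1$. The confidence term has its own parameter $\sigma$, and equals $\sqrt{m\log(1/\delta)/2}$ when $\sigma$ is tuned to the horizon.

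\textbf{A level-set decomposition.} We do not apply the change of measure inequality on $\cH^m$. We represent the density $q_i$ of $Q_i$ by the indicator of $\{(h,u):0<u<q_i(h)\}$. Both the gap and the divergence are linear in this indicator, and $V$ counts its switches. Each level $(h,u)$ thus carries a two-state tracking problem, which we control by a clipped random walk with drift $\lambda^{-1}\log(p_i(h)/u)$. The main work is to find a potential for this walk whose expected increments are integrable over all levels, whatever the priors do.

Several ingredients are borrowed. Level sets are classical in total variation minimisation \citep{chambolle}. Smoothing a maximum by a random shift is a standard source of potentials \citep{abernethy}. Our normalisation is an optimised certainty equivalent \citep{bental}, and Lemma~\ref{l:excess} follows the self-bounding approach to variances \citep{blm}.

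\textbf{Comparison with previous work.} The closest results are \eqref{eq:hg} and its extension by \citet{hg23}, which replaces $mK^2$ by variance terms. Its worst-case rate for bounded losses is still $\sqrt{mA}$, although it can be smaller than our bound when variances are small. The bounds of \citet{viallard} require a Lipschitz loss and also add one discrepancy per round. \citet{seldin}, \citet{lugosi} and \citet{kuzborskij} evaluate a single posterior on all rounds. Drift can also be penalised by a data-free random walk prior on parameter sequences \citep[e.g.][]{hausner}, but this does not give a bound in terms of the divergences to arbitrary learned priors.

Path lengths are familiar from tracking regret \citep{herbster,cesa}, and regret bounds imply martingale inequalities \citep{rs17}. For $N$ experts and $V$ segments, the optimal regret is of order $\sqrt{mV\log N}$ \citep{pasteris}. With the uniform prior we have $A\le m\log N$, so $\Gamma_0$ recovers this rate, and it is smaller when $A\ll m\log N$.

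The exponent $1/4$ is related to the dynamic regret $m^{1/3}V^{2/3}$ for curved losses \citep{baby}, which is what optimising $b$ in option (i) produces. That line of work, including its recent extensions \citep{wang26,zhang26}, assumes bounded Euclidean gradients or pays a polynomial factor in the dimension. Here the gradient of $\KL(\cdot\|P_i)$ is unbounded and $\cH$ may be infinite. We are not aware of an earlier bound with the rate \eqref{eq:rate}.

\section{Optimality of the bound}\label{sec:opt}

Let $K=1$. Define $\cR(m,A,V,\delta)$ as the infimum of the numbers $R$ with the following property: for every learning problem and every online predictive sequence, with probability at least $1-\delta$, all $Q$ with $A(Q)\le A$ and $V(Q)\le V$ satisfy $G(Q)\le R$. Define $\cR_0$ in the same way for fixed priors.

\begin{theorem}\label{th:lower}
For all $m\ge1$, $A\ge0$, $V\in[1,m]$ and $0<\delta\le e^{-3}$,
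\[
\cR\asymp\min\big\{m,\ \Gamma(m,A,V)+\sqrt{m\log(1/\delta)}\big\},\qquad
\cR_0\asymp\min\big\{m,\ \Gamma_0(m,A,V)+\sqrt{m\log(1/\delta)}\big\}.
\]
\end{theorem}

The lower bounds use a finite predictor space, a binary loss and independent data. Their priors are also admissible in the sense of \citet{hg22}.

Since $V\le m$, we have $\Gamma\ge\min\{m,\sqrt{AV}\}$ and $mAV^2\le m^2AV$. Hence, for fixed $\delta$,
\[
\cR=o(m)\quad\Longleftrightarrow\quad AV=o(m^2).
\]
By comparison, \eqref{eq:hg} is sublinear only when $A=o(m)$. Between the two thresholds we can identify the constant.

\begin{theorem}\label{th:sharp}
Fix $\delta\in(0,1)$. Let $m\to\infty$, with $A$ and the integer $V\ge1$ depending on $m$ so that $A/m\to\infty$ and $AV/m^2\to0$. Then
\[
\cR(m,A,V,\delta)=\Big(\frac12+o(1)\Big)\sqrt{AV\log\frac{m^2}{AV}},
\]
and option (ii) of Thm.~\ref{th:explicit} attains this value.
\end{theorem}

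Both theorems are proved in Appendix~\ref{app:lower}. In the regime of Thm.~\ref{th:sharp}, a fixed prior gives the order $\sqrt{AV}$. Learning the priors can reduce $A$ a great deal, but at equal $A$ it costs a factor of order $\sqrt L$.

\section{An online PAC-Bayesian procedure}\label{sec:proc}

The posteriors above may look into the future. For finite $\cH$, our proof also gives a rule that uses only the past and competes with all of them. Appendix~\ref{app:explicit} constructs a convex functional $\Psi_{i,1/\lambda}$ from $P_1,\dots,P_i$ and the inputs $x_j=-\ell(\cdot,z_j)$, $j<i$. Following the relaxation method of \citet{rss}, we predict with
\begin{equation}\label{eq:alg}
\hat Q_i\in\operatorname*{argmin}_{Q}\ \max_{l\in\{0,1\}^\cH}\big\{Q[l]+\Psi_{i,1/\lambda}(-l)\big\}.
\end{equation}

\begin{corollary}\label{cor:regret}
Let $\cH$ be finite and $K=1$, and take $\lambda,\gamma,c$ as in Thm.~\ref{th:explicit}. For every data sequence, every $m$ and every posterior sequence $Q$,
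\[
\sum_{i=1}^m\E_{h\sim\hat Q_i}[\ell(h,z_i)]\le\sum_{i=1}^m\E_{h\sim Q_i}[\ell(h,z_i)]+\frac{A(Q)}{\lambda}+\gamma V(Q)+cm .
\]
\end{corollary}

The proof is in Appendix~\ref{app:explicit}. The priors act as hints: the regret is small against any slowly moving sequence that they approximate, whatever the number of predictors. We make no claim that \eqref{eq:alg} is computationally efficient.

\section{Conclusion}

For bounded losses, we have determined the best online PAC-Bayes bound that can be stated in terms of the horizon, the cumulative divergence and the path length, up to a universal constant. The condition for a sublinear gap weakens from $A=o(m)$ to $AV=o(m^2)$. Our potentials use the boundedness of the loss. Combining this rate with the variance adaptivity and heavy tails of \citet{hg23} remains open.

\appendix

\section{Background}\label{app:back}

We use von Neumann's minimax theorem for finite games and four standard inequalities.
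\begin{itemize}
\item \emph{Hoeffding.} If $\xi$ lies in an interval of length $d$, then $\log\E e^{t\xi}\le t\E\xi+t^2d^2/8$ for all real $t$.
\item \emph{Pinsker.} $\TV(Q,P)\le\sqrt{\KL(Q\|P)/2}$.
\item \emph{Ville.} A nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.
\item \emph{Paley--Zygmund.} If $Y\ge0$ and $0<\E Y^2<\infty$, then $\mathbb P(Y>\E Y/4)\ge\frac9{16}(\E Y)^2/\E Y^2$.
\end{itemize}

\section{Proofs}\label{app:proofs}

Dividing the loss by $K$, we assume $K=1$ throughout.

\subsection{One-dimensional potentials}

A \emph{ramp of width $\gamma$} is a function $f(s)=\E(s-Z)_+$, where $Z$ is a random variable in $[0,\gamma]$. It is convex, nondecreasing and $1$-Lipschitz, with right derivative $f'(s)=\mathbb P(Z\le s)$, and $(s-\gamma)_+\le f(s)\le s_+$. We set $f(-\infty)=0$.

Let $\mathcal X$ be the class of centred random variables that lie in some interval of length $1$. Every $\xi\in\mathcal X$ satisfies $|\xi|\le1$. Define
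\[
w_f(t)=\sup_{s\in\mathbb R,\ \xi\in\mathcal X}\big\{\E f(s+t+\xi)-f(s)\big\}-t_+ .
\]
This function is continuous. It is nonnegative, as one sees by taking $\xi=0$ and $s\to\pm\infty$.

\begin{lemma}\label{l:ramp}
Let $f$ be the ramp of width $\gamma$ generated by $Z$.
\begin{enumerate}
\item[(a)] $w_f(t)\le w_f(0)$ for all $t$.
\item[(b)] If $Z$ is a sum of independent variables generating ramps $f_1,f_2$, then $w_f\le\min(w_{f_1},w_{f_2})$.
\item[(c)] The \emph{reflected} ramp $\check f$, generated by $\gamma-Z$, satisfies $w_{\check f}(t)=w_f(-t)$.
\item[(d)] Suppose $f'$ is positive and log-concave on $(0,\infty)$, and let $\tau(s)\ge\min\{1,f'(s)/(8f(s))\}$ for $s>0$. Then, for $t\le0$,
\[
w_f(t)\le\sup_{s>0}\ (\tau(s)-|t|)_+\,f'(s+1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $f(s+t+\xi)\le f(s+\xi)+t_+$. Part (b) holds because $f$ is an average of translates of $f_1$, and also of $f_2$. For (c), note that $\check f(s)=f(\gamma-s)+s-\gamma+\E Z$, that $t-t_+=-(-t)_+$, and that $\mathcal X=-\mathcal X$.

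For (d), the ratio $f(s)/f'(s)=\int_0^sf'(s-v)/f'(s)\,dv$ is nondecreasing, so $f$ is log-concave. For $s>0$ and $\theta=f'(s)/f(s)$, we thus have $f(s+v)\le f(s)e^{\theta v}$ for all real $v$. It follows that
\[
\E f(s-\tau(s)+\xi)\le f(s),
\]
by Hoeffding's inequality if $\tau(s)\ge\theta/8$, and by monotonicity if $\tau(s)\ge1$. Since $s+t+\xi\le s+1$, convexity and monotonicity give
\[
f(s+t+\xi)-f(s-\tau(s)+\xi)\le(\tau(s)+t)_+f'(s+1).
\]
This handles $s>0$. For $s\le0$, the quantity $\E f(s+t+\xi)-f(s)$ is at most its value at $0$, which is its limit as $s\downarrow0$.
\end{proof}

We need two families of ramps. The first handles small drifts. The second handles levels far above the prior density.

\begin{lemma}[Polynomial ramps]\label{l:poly}
Let $b>0$, let $k\ge1$ be real, and put $\theta=(k+9)/(8b)$. The ramp of width $b$ with $f'(s)=\min\{1,(s/b)^k\}$ for $s\ge0$ satisfies, for $t\le0$,
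\[
w_f(t)\le\sup_{\tau>|t|}(\tau-|t|)\min\{1,(\theta/\tau)^k\}\le\theta\min\{1,(\theta/|t|)^{k-1}\}.
\]
\end{lemma}

\begin{proof}
We have $f'(vs)\ge v^kf'(s)$ for $v\in[0,1]$, so $f(s)\ge sf'(s)/(k+1)$. Apply Lemma~\ref{l:ramp}(d) with $\tau=\min\{1,(k+1)/(8s)\}$. Then $s+1\le(k+9)/(8\tau)$, so $f'(s+1)\le\min\{1,(\theta/\tau)^k\}$. The second inequality follows from $\tau-|t|\le\tau$.
\end{proof}

\begin{lemma}[Doubly exponential ramps]\label{l:gumbel}
Let $\rho,\beta>0$ and $r=1+1/(8\rho)$. There is a ramp of width $r\log_+(16r/\beta)$ such that
\[
w_f(t)\le\rho\,e^{\beta+1}e^{\min(t,0)/\rho}\qquad\text{for all }t\in\mathbb R.
\]
\end{lemma}

\begin{proof}
Let $a>0$ solve $ae^a=8\rho$. Then $1/a=1/(8\rho)+(1-e^{-a})/a\le r$. For $s\ge0$, put
\[
g(s)=\max\{\beta,(16/a)e^{-as}\},\qquad f'(s)=e^{\beta-g(s)}.
\]
We have $f'(s)=1$ for $s\ge a^{-1}\log_+(16/(a\beta))$, so this defines a ramp of the stated width. Since $g$ is convex, $f'$ is log-concave on $(0,\infty)$.

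We claim that $\tau(s)=a(g(s)+2)/8$ is allowed in Lemma~\ref{l:ramp}(d). This is clear if $\tau(s)\ge1$, so suppose $g(s)+2<8/a$. Let $H=f'/(a(g+1))$ on $[0,\infty)$. Since $|g'|\le ag$, we have almost everywhere
\[
H'\le f'\,\frac{g(g+2)}{(g+1)^2}\le f'.
\]
Therefore $f(s)\ge H(s)-H(0)\ge H(s)(1-e^{g(s)-g(0)})$. Now $g(0)\ge16/a>2g(s)+4$, so $e^{g(0)-g(s)}\ge g(s)+2$. This gives $f(s)\ge f'(s)/(a(g(s)+2))$ and proves the claim.

Finally, $g(s+1)\ge e^{-a}g(s)\ge\tau(s)/\rho-2$. For $t\le0$ we obtain
\[
w_f(t)\le\sup_\tau\,(\tau-|t|)_+e^{\beta+2-\tau/\rho}=\rho\,e^{\beta+1-|t|/\rho}.
\]
Lemma~\ref{l:ramp}(a) covers $t>0$.
\end{proof}

\subsection{Proofs of Thm.~\ref{th:explicit} and Corollary~\ref{cor:regret}}\label{app:explicit}

Put $\eta=1/\lambda$. Integrals without a differential are over the space of levels $\mathcal U=\cH\times(0,\infty)$, with measure $\nu(dh)\,du$. For a prior $P$ with density $p$, let $\zeta(h,u)=\log(p(h)/u)$. The substitution $u=p(h)e^{-v}$ gives, for $\phi\ge0$, $\alpha>0$ and bounded measurable $x:\cH\to\mathbb R$,
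\begin{equation}\label{eq:levels}
\int_{\{p>0\}}\phi(\zeta)=\int_{\mathbb R}\phi(v)e^{-v}\,dv,\qquad\int(\alpha\zeta+x)_+=\alpha P[e^{x/\alpha}].
\end{equation}

\paragraph{Choice of ramps.} We attach a ramp of width $\gamma$ to each level, according to the option chosen in Thm.~\ref{th:explicit}.
\begin{enumerate}
\item[(i)] All levels use the ramp generated by a sum of three independent variables. They generate, respectively, the polynomial ramp of width $b/2$ with $k=3$, its reflection, and the ramp of Lemma~\ref{l:gumbel} with $\rho=\eta/3$ and $\beta=1$.
\item[(ii)] All levels use the ramp of Lemma~\ref{l:gumbel} with $\rho=\eta(1-e^{-\beta})$.
\item[(iii)] At a level with $\eta\zeta=t$, we use the polynomial ramp of width $b$ with $k=\max\{1,8b|t|/e-9\}$, reflected if $t>0$. Where $p=0$ we take $k=1$.
\end{enumerate}
In all three cases the ramp at a given level is deterministic and does not change with time; in (iii) this is because the prior is fixed. We denote it by $f$ and leave the level implicit.

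\paragraph{A one-step functional.} A \emph{state} is a measurable map $s:\mathcal U\to[0,\gamma]$ with $\int f(s)<\infty$. Given a state, a prior and $\alpha>0$, define for bounded measurable $x$
\begin{equation}\label{eq:psi}
\Psi_\alpha(x)=\min_{\kappa\in\mathbb R}\Big\{\kappa-\alpha+\int f(s+\alpha\zeta+x-\kappa)-\int f(s)\Big\}.
\end{equation}
By \eqref{eq:levels}, the first integral lies between $\alpha e^{-(\gamma+\kappa)/\alpha}P[e^{x/\alpha}]$ and $\alpha e^{(\gamma-\kappa)/\alpha}P[e^{x/\alpha}]$. The objective is therefore finite, convex and coercive in $\kappa$. It has a smallest minimiser, which depends measurably on the inputs. The functional $\Psi_\alpha$ is convex and nondecreasing, and $\Psi_\alpha(x+a)=\Psi_\alpha(x)+a$ for constants $a$.

\begin{lemma}\label{l:step}
Fix any state and any prior (the fixed prior in option (iii)). Let $X:\cH\to[-1,1]$ be a jointly measurable random function with $X(h)\in\mathcal X$ for all $h$. Then $\E\Psi_\eta(X)\le c$.
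\end{lemma}

\begin{proof}
Write $w(t)=w_f(t)$, where in option (iii) $f$ is the ramp attached to the value $t$. Put
\[
J=\frac1\eta\int_{\mathbb R}w(t)e^{-t/\eta}\,dt.
\]
Levels with $p=0$ contribute nonpositively to \eqref{eq:psi}. By Tonelli's theorem and \eqref{eq:levels},
\[
\E\Psi_\eta(X)\le\kappa-\eta+\int_{\{p>0\}}\big[w(\eta\zeta-\kappa)+(\eta\zeta-\kappa)_+\big]=\kappa-\eta+e^{-\kappa/\eta}(J+\eta).
\]
This holds for every $\kappa$ in options (i) and (ii), and for $\kappa=0$ in option (iii). At $\kappa=0$ the right-hand side equals $J$.

\emph{Option (i).} Let $\theta=3/b$. Lemmas~\ref{l:ramp} and~\ref{l:poly} give, for all $t$,
\[
w(t)\le\bar w(t):=\begin{cases}\theta-|t|&\text{if }|t|\le2\theta/3,\\ 4\theta^3/(27t^2)&\text{otherwise.}\end{cases}
\]
One has $\bar w(t)\le4\theta^3/(27t^2)$ for all $t\ne0$, and $\int_0^\infty\bar w(t)\,dt=2\theta^2/3$. The range $t\ge-\eta$ thus contributes at most $\frac23(1+e)\theta^2<2.5\,\theta^2$ to $\eta J$.

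For $t<-\eta$, Lemma~\ref{l:gumbel} also gives $w(t)\le(\eta e^2/3)e^{-3|t|/\eta}$. We take the geometric mean of this bound and $4\theta^3/(27t^2)$, with weights $1/3$ and $2/3$. The contribution of this range to $\eta J$ is then at most
\[
\Big(\frac{\eta e^2}{3}\Big)^{1/3}\Big(\frac4{27}\Big)^{2/3}\theta^2\int_\eta^\infty t^{-4/3}\,dt<1.2\,\theta^2 .
\]
Hence $J\le4\theta^2/\eta=c$.

\emph{Option (ii).} Lemma~\ref{l:gumbel} gives
\[
J\le\rho e^{\beta+1}\frac{\eta}{\eta-\rho}=\eta\big(e^{2\beta+1}-e^{\beta+1}\big).
\]
Taking $\kappa=\eta\log(1+J/\eta)$ yields $\E\Psi_\eta(X)\le\kappa\le\eta(2\beta+1)=c$.

\emph{Option (iii).} Put $y=8b|t|/e$. In Lemma~\ref{l:poly}, we have $\theta=10/(8b)$ if $y\le10$. Otherwise $\theta=y/(8b)=|t|/e$ and $k-1=y-10$. Thus
\[
w(t)\le\frac{\max(10,y)}{8b}\,e^{-(y-10)_+}.
\]
Since $b\ge4\lambda$, we have $|t|/\eta\le y/10$. Therefore
\[
J\le\frac{2e\lambda}{64b^2}\Big(\int_0^{10}10e^{y/10}\,dy+\int_{10}^\infty ye^{10-0.9y}\,dy\Big)\le\frac{2e\lambda}{64b^2}(172+34)\le c.\qedhere
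\]
\end{proof}

\paragraph{The clipped walk.} Take $\alpha>0$ and bounded measurable functions $x_1,x_2,\dots$ on $\cH$. Start from $s_0=0$. At round $i$, let $\zeta_i=\log(p_i/u)$, and let $\Psi_{i,\alpha}$ be the functional \eqref{eq:psi} for the state $s_{i-1}$ and the prior $P_i$. Let $\kappa_i$ be its smallest minimiser at $x_i$, and set
\[
y_i=s_{i-1}+\alpha\zeta_i+x_i-\kappa_i,\qquad s_i=\min\{\gamma,(y_i)_+\}.
\]
Since $f(s_i)\le f(y_i)$, each $s_i$ is a state.

\begin{lemma}\label{l:path}
For every $m$ and every posterior sequence $Q$,
\[
\sum_{i=1}^mQ_i[x_i]\le\alpha A(Q)+\gamma V(Q)+\sum_{i=1}^m\Psi_{i,\alpha}(x_i).
\]
\end{lemma}

\begin{proof}
We may assume $A(Q)<\infty$. Choose densities $q_i$ that vanish where $p_i$ does. Put $\chi_i(h,u)=\mathbf 1\{u<q_i(h)\}$ and $\chi_{m+1}=0$, and use the convention $0\cdot\infty=0$. Integrating in $u$ gives
\[
\int\chi_i=1,\quad\int\chi_ix_i=Q_i[x_i],\quad\int\chi_i\zeta_i=1-\KL(Q_i\|P_i),\quad\sum_{i=1}^m\int(\chi_i-\chi_{i+1})_+=V(Q).
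\]
The third integral converges absolutely, since $\int(\zeta_i)_+=1$ and the divergence is finite. At every level,
\[
\chi_i(y_i-s_i)\le(y_i-\gamma)_+=f(y_i)-f(s_i).
\]
Summation by parts gives
\[
\sum_{i=1}^m\chi_i(s_i-s_{i-1})=\sum_{i=1}^ms_i(\chi_i-\chi_{i+1})\le\gamma\sum_{i=1}^m(\chi_i-\chi_{i+1})_+ .
\]
Adding these inequalities and using $f(s_0)=0\le f(s_m)$, we get
\[
\sum_{i=1}^m\chi_i(\alpha\zeta_i+x_i-\kappa_i)\le\gamma\sum_{i=1}^m(\chi_i-\chi_{i+1})_++\sum_{i=1}^m\big(f(y_i)-f(s_{i-1})\big).
\]
Integrate over $\mathcal U$ and rearrange.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:explicit}]
Run the walk with $\alpha=\eta$ and $x_i=X_i$, and put $D_i=\Psi_{i,\eta}(X_i)$. Conditionally on $\cF_{i-1}$, the functional $\Psi_{i,\eta}$ and the function $\bar\ell_i=\E[\ell(\cdot,z_i)\mid\cF_{i-1}]$ are fixed. Since $\bar\ell_i-1\le X_i\le\bar\ell_i$, the variable $D_i$ lies in $[\Psi_{i,\eta}(\bar\ell_i)-1,\Psi_{i,\eta}(\bar\ell_i)]$. Its conditional mean is at most $c$ by Lemma~\ref{l:step}.

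By Hoeffding's inequality, $\exp\big(\sigma\sum_{i\le m}(D_i-c)-\sigma^2m/8\big)$ is a supermartingale. Ville's inequality and Lemma~\ref{l:path} conclude the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Run the walk with $\alpha=\eta$ and $x_i=-\ell(\cdot,z_i)$. For a random $l\in\{0,1\}^\cH$ with mean $\bar l$, monotonicity and Lemma~\ref{l:step} give
\[
\min_QQ[\bar l]+\E\Psi_{i,\eta}(-l)=\E\Psi_{i,\eta}\big(\min_h\bar l(h)-l\big)\le\E\Psi_{i,\eta}(\bar l-l)\le c .
\]
By the minimax theorem, the value of \eqref{eq:alg} is at most $c$. By convexity, $\hat Q_i[l]+\Psi_{i,\eta}(-l)\le c$ for all $l\in[0,1]^\cH$. Insert this into Lemma~\ref{l:path}.
\end{proof}

\subsection{Proof of Thm.~\ref{th:main}}\label{app:main}

A plain union bound over the parameters of Thm.~\ref{th:explicit} would add a term $\sqrt{m\log\log m}$. To avoid it, we separate out the gap of the priors, $M=\sum_{i=1}^mP_i[X_i]$, which does not depend on any parameter.

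\begin{lemma}\label{l:excess}
Take $\lambda,\gamma,c$ as in Thm.~\ref{th:explicit}. With probability at least $1-\delta$, for all $Q$,
\[
G(Q)-M\le\frac{2A(Q)}\lambda+\gamma V(Q)+cm+2\max(1,\lambda)\log(1/\delta).
\]
\end{lemma}

\begin{proof}
Keep the same ramps, and run the walk with $\alpha=2\eta$ and $x_i=X_i$. Condition on $\cF_{i-1}$ and drop the index $i$. Below, $\Psi_\eta$ and $\Psi_{2\eta}$ both use the current state of this walk. For bounded $x,x'$,
\begin{equation}\label{eq:split}
\Psi_{2\eta}(x+x')\le\Psi_\eta(x)+\eta\log P[e^{x'/\eta}].
\end{equation}
Indeed, let $\kappa$ be optimal for $\Psi_\eta(x)$ and let $\kappa'=\eta\log P[e^{x'/\eta}]$. Evaluate the objective of $\Psi_{2\eta}(x+x')$ at $\kappa+\kappa'$. Then use $f(y+v)\le f(y)+v_+$ with $v=\eta\zeta+x'-\kappa'$, for which $\int v_+=\eta$ by \eqref{eq:levels}.

Put $\Delta_\alpha(x)=\Psi_\alpha(x)-P[x]$. Let $X'$ be a conditionally independent copy of $X$, and set $Y=\Delta_{2\eta}(X)$ and $Y'=\Delta_{2\eta}(X')$. The function $X-X'$ is a difference of two losses, so it takes values in $[-1,1]$. For every $t\ge0$,
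\[
Y+t(Y-Y')\le\Delta_{2\eta}\big(X+t(X-X')\big)\le\Delta_\eta(X)+\frac{t^2}{2\eta}.
\]
The first inequality is convexity. The second combines \eqref{eq:split} with Hoeffding's inequality under $P$. Choose $t=\eta(Y-Y')_+$ and take expectations. Since $\E(Y-Y')_+^2=\Var Y$ and $\E P[X]=0$, Lemma~\ref{l:step} gives
\[
\E Y+\frac\eta2\Var Y\le c .
\]
Both $\Psi_{2\eta}(X)$ and $P[X]$ lie in intervals of length $1$, so $|Y-\E Y|\le2$. Let $\sigma=\min(1,\eta)/2$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we get
\[
\E e^{\sigma Y}\le\exp(\sigma\E Y+\sigma^2\Var Y)\le e^{\sigma c}.
\]
By Ville's inequality, $\sum_{i\le m}Y_i\le cm+\log(1/\delta)/\sigma$ with probability at least $1-\delta$. Now apply Lemma~\ref{l:path}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:main}]
\emph{Reductions.} Put $\Lambda=\log(e/\delta)$. Since $G(Q)\le m$, we may assume $\Lambda\le m$. By the Hoeffding and Ville inequalities, $M\le\sqrt{m\Lambda}$ with probability at least $1-\delta/2$, and we work on this event. The Pinsker and Cauchy--Schwarz inequalities give
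\[
G(Q)\le M+2\sum_{i=1}^m\TV(Q_i,P_i)\le\sqrt{m\Lambda}+\sqrt{2mA(Q)} .
\]
This settles the case $A(Q)<1$, and the cases where the minimum in \eqref{eq:rate} is one of its first two entries. We may thus assume $1\le A(Q)<\infty$ and $V(Q)\le\sqrt{mA(Q)}$.

Write
\[
B=(mAV^2)^{1/4},\qquad R=B+\sqrt{AVL}+\sqrt{m\Lambda},
\]
with $L$ replaced by $1$ for a fixed prior. At $(A,V)=(A(Q),V(Q))$ we have $V\le B$, so it suffices to prove $G(Q)\lesssim R+V$.

Round $A(Q)$ up to $A=2^jm$ and $V(Q)$ up to $V=2^k$, with integers $j$ and $k\ge0$. This multiplies $R+V$ by at most $2$, and the rounded pair satisfies $A\ge1$ and $V\le2m$. Give it the failure probability $\delta_{jk}=2^{-|j|-k}\delta/12$. These probabilities sum to at most $\delta/2$, and $\log(1/\delta_{jk})\lesssim\Lambda+|j|+k$. We now treat each such deterministic pair.

\emph{Case $j\ge0$.} We use Thm.~\ref{th:explicit} with the best $\sigma$. As $j+k\le2^{j+k}=AV/m$, its last two terms are $\lesssim\sqrt{m\Lambda}+\sqrt{AV}$.

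For a fixed prior, take option (iii) with $\lambda=\sqrt{A/V}$ and $b=4\lambda$. Since $m\le A$, the other three terms are $\lesssim\sqrt{AV}$.

In general, take option (ii) with $\beta=A/m\ge1$ and $\lambda=\sqrt{A/(VL)}$. Then $A/\lambda+cm\le4\sqrt{AVL}$. We have $r\le1+\lambda$ and $r/\beta\le1+m/\sqrt{AV}$, so $\gamma\lesssim(1+\lambda)L$. Moreover,
\[
VL\le V\log(e+A/V)\le V+A\le3A,
\]
so $\lambda\ge1/\sqrt3$. Hence $\gamma V\lesssim\lambda LV=\sqrt{AVL}$.

\emph{Case $j<0$.} We use Lemma~\ref{l:excess} with $\lambda=A/R$ and $b=4B/V$, taking option (iii) for a fixed prior and option (i) in general. Since $A\le m$, we have $\sqrt{AV}\le B$. Thus $\lambda\le\sqrt{A/V}\le b/4$, as option (iii) requires. Also,
\[
A/\lambda=R,\qquad bV=4B,\qquad\lambda m/b^2\le B/16 .
\]
Option (i) has the further term $Vr\log(16r)$. If $\lambda\le1$, this is $\lesssim V$. If $\lambda>1$, then $\lambda^2\le A/V\le m^2/(AV)$ shows that it is $\lesssim V\lambda L=AVL/R\le R$.

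It remains to bound the confidence term. Since $|j|,k\le\log_2(2m)$ and $1\le\Lambda\le m$, we have $\Lambda+|j|+k\lesssim\sqrt{m\Lambda}$. Since $A|j|\le m$ and $k\le V$, we also have
\[
\lambda(\Lambda+|j|+k)\le\frac{m\Lambda+m+AV}{R}\lesssim R .
\]
A union bound over $(j,k)$ completes the proof.
\end{proof}

\subsection{Proofs of Sec.~\ref{sec:opt}}\label{app:lower}

Let $\cH=\{-1,1\}^m$ and $z_i=(i,\varepsilon_i)$, where the $\varepsilon_i$ are independent uniform signs. Use the natural filtration and the loss $\ell(h,(i,\varepsilon))=(1-h_i\varepsilon)/2$. Then $X_i(h)=h_i\varepsilon_i/2$.

We use product measures on $\cH$, and say that coordinate $j$ has \emph{bias} $\rho\in[0,1]$ if $h_j$ has mean $\rho\varepsilon_j$. A bias $\rho$ of $Q_i$ at coordinate $i$ contributes $\rho/2$ to the gap. The divergence of such a coordinate from a uniform sign is
\begin{equation}\label{eq:kl}
\sum_{n\ge1}\frac{\rho^{2n}}{2n(2n-1)}\le\frac{\rho^2+\rho^4}2\le\rho^2 .
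\end{equation}

\paragraph{Construction 1: a fixed prior.} The prior is uniform. Cut the rounds into blocks of length $n$, the last one possibly shorter. During a block, the posterior has bias $\rho$ on the coordinates of that block and bias $0$ elsewhere. By \eqref{eq:kl} and Pinsker's inequality, each posterior is within $\rho\sqrt{n/2}$ of the prior in total variation. Hence, for every sample,
\begin{equation}\label{eq:c1}
G(Q)=\frac{m\rho}2,\qquad A(Q)\le mn\rho^2,\qquad V(Q)\le\min\Big\{\Big\lceil\frac mn\Big\rceil,\ 1+\frac{\sqrt2\,m\rho}{\sqrt n}\Big\}.
\end{equation}

\paragraph{Construction 2: learned priors.} Take $k$ consecutive blocks of length $n$, with $kn\le m$, and a parameter $d>0$. During a block, the posterior has bias $\rho_j=d/(d+j)$ on the $j$th coordinate of that block and bias $0$ outside it. The prior has the same biases on the coordinates of the block that have already been observed, and bias $0$ elsewhere. After round $kn$, both prior and posterior equal $Q_{kn}$, which adds nothing to $G$, $A$ or $V$.

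These priors depend only on the past and have full support. The $j$th coordinate of a block contributes to the divergence in $j$ rounds, and $j\rho_j\le d$. With $S=k\sum_{j=1}^n\rho_j$, \eqref{eq:kl} gives, for every sample,
\begin{equation}\label{eq:c2}
G(Q)=\frac S2,\qquad A(Q)\le\frac{kd}2\sum_{j=1}^n(\rho_j+\rho_j^3)\le dS,\qquad V(Q)\le k .
\end{equation}
Comparison with integrals gives
\begin{equation}\label{eq:sums}
kd\log\Big(1+\frac n{d+1}\Big)\le S\le kd\log\Big(1+\frac nd\Big),\qquad\sum_{j=1}^n\rho_j^3\le\frac d2 .
\end{equation}

\begin{proof}[Proof of Thm.~\ref{th:lower}]
The upper bounds follow from Thm.~\ref{th:main}, the monotonicity of $\Gamma$ and $\Gamma_0$, and $G\le m$. Since $\cR\ge\cR_0$, the following three steps give the lower bounds. We keep the notation $B=(mAV^2)^{1/4}$, and assume $A>0$ in Steps 2 and 3.

\emph{Step 1: $\cR_0\gtrsim\min\{m,\sqrt{m\log(1/\delta)}\}\ge\sqrt m$.} Let all priors and posteriors be the point mass at $(1,\dots,1)$, so that $G=\frac12\sum_i\varepsilon_i$. A sum of $n$ signs has fourth moment at most $3n^2$. By Paley--Zygmund and symmetry, it is at least $\sqrt n/2$ with probability at least $3/32>e^{-3}$. Split the signs into $j=\min\{m,\lfloor\log(1/\delta)/3\rfloor\}$ groups, each of size at least $m/(2j)$. With probability greater than $e^{-3j}\ge\delta$, we get $G\ge\sqrt{mj/32}$.

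\emph{Step 2: $\cR_0\gtrsim\Gamma_0$.} If $A\ge m$, use \eqref{eq:c1} with $n=\lceil m/\lfloor V\rfloor\rceil\le4m/V$ and $\rho=\min\{1,\sqrt{A/(mn)}\}$. Both budgets are met, and $G\gtrsim\min\{m,\sqrt{AV}\}$. This suffices because $B\le\sqrt{AV}$.

If $A<m$, then $\Gamma_0\le2T$, where $T=\min\{\sqrt{mA},B\}$. For $V<2$ we have $T\le\sqrt{2m}$, and Step 1 applies. For $V\ge2$, use \eqref{eq:c1} with $\rho=T/(4m)$ and $n=\min\{m,\lceil mA/T^2\rceil\}$. Then $G=T/8$, and $n\le2mA/T^2$ gives $A(Q)\le A$. If $n=m$, then $V(Q)=1$. Otherwise
\[
V(Q)-1\le\frac{\sqrt2\,T^2}{4\sqrt{mA}}\le\frac V2\le V-1 .
\]

\emph{Step 3: $\cR\gtrsim\Gamma$.} Suppose first that $A\ge m$, so that $\Gamma\le2\min\{m,\sqrt{AVL}\}$. Use Construction 2 with $k=\lfloor V\rfloor$ and $n=\lfloor m/k\rfloor$, so that $kn\ge m/2$. By continuity we can choose $d$ with $dS=A$, and both budgets are met. Since $S\le m\le A$, we have $d\ge1$.

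If $d\ge n/2$, every $\rho_j$ is at least $1/3$, and $S\ge m/6$. Otherwise $y=n/(2d)>1$, and \eqref{eq:sums} gives $S\ge kd\log(1+y)$. In particular $A\ge kd^2\log2$, so
\[
y^2\ge\frac{kn^2\log2}{4A}\gtrsim\frac{m^2}{AV}.
\]
Hence $\log(1+y)\gtrsim L$, and $S^2\ge Skd\log(1+y)=Ak\log(1+y)\gtrsim AVL$. In both cases
\begin{equation}\label{eq:large}
G\gtrsim\min\{m,\sqrt{AVL}\}.
\end{equation}

Now let $A<m$ and $L'=\log(e+A/V)$. We have $L\le L'+2\log(m/A)\le L'+2\sqrt{m/A}$, so
\[
\Gamma\le\min\{\sqrt{mA},\ 3B+\sqrt{AVL'}\}.
\]
If $A<V$, then $\sqrt{AVL'}\le2B$, and Step 2 suffices. If $A\ge V$, then in view of Step 2 we only need $\cR\gtrsim\sqrt{AVL'}$. Apply the argument for \eqref{eq:large} to the first $\lfloor A\rfloor$ rounds, with path budget $\lfloor V\rfloor$. The later rounds add nothing, as in Construction 2. This gives $G\gtrsim\min\{A,\sqrt{AVL'}\}$, which suffices because $VL'\le V+A\le2A$.
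\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:sharp}]
In this regime $L\sim\log(m^2/(AV))\to\infty$ and $m/V\to\infty$. Eventually $A/V\ge m^2/(AV)\sim e^L$, so $A/(VL)\to\infty$ as well.

\emph{Upper bound.} Use option (ii) with
\[
\lambda=4\sqrt{\frac A{VL}},\qquad\beta=\frac Am\max\Big\{\frac1{\sqrt L},\sqrt{\frac mA}\Big\}.
\]
Both tend to infinity, so $r\sim\lambda/8$. Also $r/\beta=O(m/\sqrt{AV})$, so $\log_+(16r/\beta)\le(1+o(1))L/2$. Therefore
\[
\frac A\lambda+\gamma V\le\frac A\lambda+(1+o(1))\frac{\lambda VL}{16}=\Big(\frac12+o(1)\Big)\sqrt{AVL}.
\]
Since $\beta m=o(A)$, we have $cm=o(A/\lambda)$. With the best $\sigma$, the confidence term is $O(\sqrt m)=o(\sqrt A)$.

\emph{Lower bound.} Fix $\epsilon\in(0,1)$. Use Construction 2 with $k=V$, $n=\lfloor m/V\rfloor$ and $d=2(1-\epsilon)\sqrt{A/(VL)}\to\infty$. The ratio $n/d$ is of order $m\sqrt{L/(AV)}$, so \eqref{eq:sums} gives $S\sim VdL/2$. By \eqref{eq:c2} and \eqref{eq:sums},
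\[
A(Q)\le\frac{dS}2+\frac{Vd^2}4\sim(1-\epsilon)^2A,\qquad G(Q)\sim\frac{1-\epsilon}2\sqrt{AVL}.
\]
For large $m$, both budgets are thus met for every sample. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\end{document}
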